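# The Price of Pure Greed: Fictitious Play Needs $n^{\Theta(\varepsilon^{-2/3})}$ Steps, Even Without Ties

Claude

*Autonomous unpublished manuscript*

**Introduction.** Steinhardt and Huggins [1] showed that conditional gradient, herding and a form of subgradient descent all arise from two players taking greedy best responses in a saddle point problem. Their $O(1/T)$ rate needs one player's objective to be strongly convex. We determine what greed costs without that hypothesis in the basic case of an $n\times n$ matrix game, where the greedy method is fictitious play. Our main result is that reaching accuracy $\varepsilon$ can take $n^{\Omega(\varepsilon^{-2/3})}$ steps, with bounded payoffs and with every best response unique. The exponent $\varepsilon^{-2/3}$ is sharp up to a constant factor.

**Setup.** Let $\Delta_n$ be the probability simplex, whose vertices we call *actions*, and let $M\in[-1,1]^{n\times n}$. We seek a saddle point of

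$$L(u,\theta)=u^\top M\theta,\qquad u,\theta\in\Delta_n, \tag{1}$$

where $u$ minimizes and $\theta$ maximizes. Taking $M\theta$ as the dual variable gives the problem $h(u)+\langle u,\theta\rangle-R(\theta)$ of [1], with $h$ and $R$ both indicator functions. Write $\hat u_t,\hat\theta_t$ for the uniform averages of the first $t$ iterates. Their accuracy is

$$\operatorname{gap}_t=\max_\theta L(\hat u_t,\theta)-\min_u L(u,\hat\theta_t). \tag{2}$$

**Greedy algorithm.** In each algorithm of [1], the strongly convex player responds to an average and the other player responds to the latest iterate. When neither is strongly convex, we let both respond to averages:

1. $u_1,\theta_1$ are arbitrary
2. $u_{t+1}\in\arg\min_u L(u,\hat\theta_t)$
3. $\theta_{t+1}\in\arg\max_\theta L(\hat u_t,\theta)$

This is Brown's *fictitious play* [2], with simultaneous updates. It is also saddle point Frank-Wolfe with step size $1/(t+1)$ [3].

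**Optimality.** Adding an entropy term of weight about $\varepsilon/\log n$ lets the algorithms of [1] solve (1) to accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ steps. One might hope that dropping this term costs a fixed power of $n$. Theorem 1 rules out every bound of the form $f(\varepsilon)\,n^{O(1)}$. It also shows that inverse-polynomial accuracy can take $\exp(n^{\Omega(1)})$ steps. The gap is large at *every* step of the run, so neither a stopping rule nor a tie-breaking rule helps.

**Discussion.** In our games the leading action keeps changing at every time scale. The run is far longer than the number of actions, so an action can record only a small part of the binary expansion of the current time.

We divide that expansion into $m$ blocks of about $k$ digits and spend only six bits of an action's name on each block. An action is responsible for one of the $k$ scales in a block, which costs a factor $1/k$ in the gap. It reads the opponent's $k$ digits through a single random sign, which costs $1/\sqrt k$. This gives $\varepsilon\approx k^{-3/2}$ and $\log T\approx mk\approx k\log n$.

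To remove ties, we make fictitious play evaluate a circuit that computes its own intended moves. The resulting margins are very small, so we make no claim about noisy best responses. We also do not treat alternating updates or non-uniform weights.

**Related work.** Robinson [4] proved that fictitious play converges, and her argument gives the rate $O(T^{-1/(2n-2)})$ [5]. Daskalakis and Pan [6] obtained the lower bound $\Omega(T^{-1/n})$ with adversarial tie-breaking. Ties are essential to their example, since diagonal games converge at rate $O(T^{-1/2})$ under lexicographic tie-breaking [7]. Wang [8] found a game without ties whose rate is $\Omega(T^{-1/3})$, and Abernethy, Lazarsfeld and Wibisono [9] obtained arbitrarily slow polynomial rates.

Those lower bounds describe a fixed game as $T\to\infty$. Ours is uniform in $n$ and $\varepsilon$, and we know of no published superlinear lower bound at fixed accuracy for bounded zero-sum matrix games. Exponential lower bounds are known for the time until an equilibrium action is played [10], and for potential games [11]. For a different best-response method, Assos et al. [12] give upper bounds exponential in the Littlestone dimension.

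Several ingredients are borrowed. Nested slow runs appear in [6, 8], and a dummy action that sets initial scores appears in [8]. Our opening chain of actions is in the spirit of [13]. Lemma 5 is a form of Kashin representation [14], and the circuit uses Bennett's idea of uncomputing [15]. Proposition 9 uses a multiscale estimate in the style of Jones [16].

**Convergence results.** We now state the results, deferring their proofs to the Appendix. The main one is the lower bound.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Whenever $n^{-c}\le\varepsilon\le c$, there are a skew-symmetric $M\in[-1,1]^{n\times n}$ and a set of at least $n-\sqrt n$ actions such that, if $u_1$ and $\theta_1$ belong to this set, then for every $1\le t\le n^{c\varepsilon^{-2/3}}$ the best responses to $\hat u_t$ and $\hat\theta_t$ are unique and*

$$\operatorname{gap}_t>\varepsilon. \tag{3}$$

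To show that the exponent cannot be improved, we include a proof of the matching upper bound.

**Theorem 2.** *There is an absolute constant $C$ such that, for $n,T\ge2$, every run of fictitious play on every $M\in[-1,1]^{n\times n}$ satisfies*

$$\operatorname{gap}_T\le C\left(\frac{\log n}{\log T}\right)^{3/2}. \tag{4}$$

**Corollary 3.** *For $n^{-c}\le\varepsilon\le c$ and any tie-breaking rule, the first time at which $\operatorname{gap}_t\le\varepsilon$ is, in the worst case over games and starting points,*

$$n^{\Theta(\varepsilon^{-2/3})}. \tag{5}$$

## Appendix: Convergence Proofs

Here time starts at $0$, and $C$ and all implied constants are absolute. The construction has integer parameters $k,m\ge1$. We call a quantity *polynomial* if it is at most $(k2^m)^C$.

Given a skew-symmetric matrix $A$ and actions $\xi_0,\xi_1,\dots$, the *score* of an action $\xi$ at time $\sigma$ is $\sum_{s<\sigma}A(\xi,\xi_s)$. The *energy* $E_\sigma$ is the top score. It is nonnegative, because the scores of $\xi_0,\dots,\xi_{\sigma-1}$ sum to zero. Suppose that $\xi_\sigma$ is the unique top scorer at each time $\sigma\ge1$. Then in the game $M=-A$, two players who start at $\xi_0$ must follow this sequence, and

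$$\operatorname{gap}_\sigma=2E_\sigma/\sigma. \tag{6}$$

A real sequence $F$ *bottoms out at $t$* if its partial sums $\sum_{s<r}F(s)$ are minimized at $r=t$. This property is preserved by addition. Put $\operatorname{cyc}_q(d)=\operatorname{sign}\sin(2\pi d/q)$. The following lemma supplies all the sequences we need.

**Lemma 4.** *Let $q\ge4$ be even, let $P\ge1$ be an integer, let $\phi(s)=\lfloor s/P\rfloor\bmod q$, and fix $t$. Let $f$ be $qP$-periodic with mean zero and $|f|\le\lambda/2$. Let $G(s)\in\{0,1\}$ depend only on $\lfloor s/(qP)\rfloor$, with $G(t)=1$. Set*

$$F(s)=G(s)\big[f(s)+\lambda\operatorname{cyc}_q(\phi(s)-\phi(t))\big].$$

*(a) If $f(s)=0$ whenever $\phi(s)=\phi(t)$, then $F$ bottoms out at both $t$ and $t+1$. If in addition $f$ is a function of $\phi$, this remains true after multiplying $F$ by a nonnegative weight with mean $1$ on each interval $[aP,(a+1)P)$, $a\in\mathbb N$.*

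*(b) If $P=1$ and $f(t)\ge0$, then $F$ bottoms out at $t$.*

*Proof.* Call the intervals $[aP,(a+1)P)$ phases. First take $G\equiv1$, and sum $F$ over one period, starting with the phase that contains $t$. On that phase the terms are zero in (a) and nonnegative in (b). On the next $q/2-1\ge1$ phases they are at least $\lambda/2$, and on the following phase they are at least $-\lambda/2$. The remaining terms are nonpositive, and the total is zero. The running sum is therefore never negative, which proves the claim by periodicity.

For general $G$, each partial sum is either the one for $G\equiv1$ or zero. It is the former at $t$ and $t+1$, so the minimum is still attained there. Finally, if $F$ is constant on phases, the weight does not change the partial sums at their endpoints. The partial sums are monotone within each phase, and constant on the phase containing $t$. □

We also need to encode a vector by one sign, without bias, in two nearly orthogonal ways.

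**Lemma 5.** *Let $K\ge16$ be a power of $4$. There are a set $\Omega$ of size $8K^9$ and vectors $\chi_\omega,\chi'_\omega\in\{\pm1\}^K$, indexed by $\omega\in\Omega$, with*

$$|\langle\chi_\omega,\chi'_{\omega'}\rangle|\le4\sqrt K\quad\text{for all }\omega,\omega'.$$

*Moreover, for every $v\in\{-4,\dots,4\}^K$ one can compute, in time $K^{O(1)}$, signs $\varsigma(v,\omega)$ and $\varsigma'(v,\omega)$ such that, for uniform $\omega$,*

$$16\sqrt K\;\mathbb E[\varsigma(v,\omega)\chi_\omega]=16\sqrt K\;\mathbb E[\varsigma'(v,\omega)\chi'_\omega]=v.$$

*Proof.* Index the coordinates by $x\in\mathbb F_K$. Let $\omega=(f,a)$, where $f$ is a polynomial over $\mathbb F_K$ of degree at most $3$ and $a\in\{1,\dots,8K^5\}$. Define

$$\chi_\omega(x)=(-1)^{\operatorname{Tr}f(x)},\qquad \chi'_\omega(x)=(-1)^{\operatorname{Tr}(x^5+f(x))}.$$

Weil's bound [17, Theorem 5.38] states that $|\sum_x(-1)^{\operatorname{Tr}g(x)}|\le(d-1)\sqrt K$ when $g$ has odd degree $d$. Taking $d=5$ gives the first claim.

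In either family the coordinates are $4$-wise independent uniform signs, so it suffices to treat $\chi$. For $z\in\mathbb R^K$ we have $\mathbb E\langle z,\chi\rangle^2=\|z\|_2^2$ and $\mathbb E\langle z,\chi\rangle^4\le3\|z\|_2^4$. Hölder's inequality gives $\mathbb E|\langle z,\chi\rangle|\ge\|z\|_2/\sqrt3$. Comparing support functions, the convex set $\{\mathbb E[\rho(f)\chi]:|\rho|\le1/2\}$ contains the Euclidean ball of radius $1/4$. In particular it contains $v/(16\sqrt K)$, and linear programming finds a corresponding $\rho_0$.

Round $\rho_0$ to a function $\rho_1$ with values in $(4K)^{-1}\mathbb Z$. The error $e=v/(16\sqrt K)-\mathbb E[\rho_1\chi]$ has entries in $(4K^5)^{-1}\mathbb Z$, each of size at most $1/(4K)$. Hence $\rho=\rho_1+\langle e,\chi\rangle$ takes values in $[-1,1]\cap(4K^5)^{-1}\mathbb Z$ and satisfies $\mathbb E[\rho\chi]=v/(16\sqrt K)$. Let $\varsigma=1$ exactly when $a\le4K^5(1+\rho(f))$. Then $\mathbb E[\varsigma\mid f]=\rho(f)$. □

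The first supporting proposition builds a long run of mixed strategies. We extend matrices bilinearly to distributions.

**Proposition 6** (Mixed run)**.** *Let $T=2^{m(k+2)}$. There are an integer matrix $V$ of polynomial size with entries $O(k^{3/2})$, and distributions $x_t$ on its rows and $y_t$ on its columns, $0\le t<T$, such that:*

1. *For each row $i$ in the support of $x_t$, the sequence $s\mapsto1+V(i,y_s)$ bottoms out at $t$.*
2. *For each column $i'$ in the support of $y_t$, the sequence $s\mapsto-V(x_s,i')$ bottoms out at $t+1$.*
3. *$V(x_t,y_s)=-V(x_s,y_t)$ and $|\sum_{s<t}V(x_t,y_s)|\le18t$.*
4. *The $x_t$ and $y_t$ are empirical distributions of lists of a common polynomial length $Z_0$. The lists are computable from the digits of $t$ in time $(k+m)^{O(1)}$.*

*Proof.* **Digits.** Number binary digits from the least significant, starting at $0$. Put $p_l=(m-l)(k+2)$. For $1\le l\le m$ define

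$$
\begin{aligned}
\psi_l(t)&=\lfloor t/2^{p_l}\rfloor\bmod8,\\
r_{l,j}(t)&=(-1)^{\text{digit }p_l+2+j\text{ of }t} &&(-1\le j\le k),\\
\phi_{l,j}(t)&=\lfloor t/2^{p_l+1+j}\rfloor\bmod4 &&(1\le j\le k).
\end{aligned}
$$

Thus $\phi_{l,j}$ records $r_{l,j}$ and $r_{l,j-1}$. The top two digits of $\psi_l$ record $r_{l,0}$ and $r_{l,-1}$, and for $l<m$ its last digit records $r_{l+1,k}$. Also $r_{1,k}(t)=1$ for $t<T$.

For a pair of times $(t,s)$, write

$$g_{l,j}=r_{l,j}(t)r_{l,j}(s),\qquad h_l=g_{l,-1},$$

$$c_{l,j}=\operatorname{cyc}_4(\phi_{l,j}(s)-\phi_{l,j}(t)),\qquad d_l=\operatorname{cyc}_8(\psi_l(s)-\psi_l(t)).$$

Let $G_l$ be the indicator that $\psi_{l'}(t)=\psi_{l'}(s)$ for all $l'<l$. Let $\Gamma_1=1$ and $\Gamma_{l+1}=G_l\,\mathbf 1[h_l=g_{l,0}=1]$. Then $G_l=\Gamma_l\,\mathbf 1[g_{l,k}=1]$ for $t,s<T$.

**One block.** Fix $l$ and omit it from the notation. Let $K$ be the least power of $4$ with $K\ge5k+1$. Name distinct coordinate vectors of $\mathbb R^K$ as $e_0,\dots,e_k$ and $e_{j,\phi}$, where $1\le j\le k$ and $\phi\in\mathbb Z_4$. For $1\le j\le k$ define the following functions of time:

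$$
\begin{aligned}
\alpha_j&=k\Big[r_je_j-r_{j-1}e_{j-1}+4\sum_\phi\operatorname{cyc}_4(\phi-\phi_j)e_{j,\phi}\Big]-(r_ke_k-r_0e_0),\\
\beta_j&=k\big[r_je_j+e_{j,\phi_j}\big]+r_0e_0 .
\end{aligned}
$$

Their averages over $j$ are, respectively,

$$w=4\sum_{j,\phi}\operatorname{cyc}_4(\phi-\phi_j)e_{j,\phi},\qquad v=\sum_{j=0}^kr_je_j+\sum_{j=1}^ke_{j,\phi_j}.$$

Direct substitution gives

$$\langle\alpha_j(t),v(s)\rangle=k(g_j-g_{j-1}+4c_j)-(g_k-g_0),\qquad \langle w(t),\beta_j(s)\rangle=4kc_j. \tag{7}$$

Use Lemma 5 to form $\tilde w=16\sqrt K\,\varsigma(w(t),\omega)\chi_\omega$ and $\tilde v=16\sqrt K\,\varsigma'(v(s),\omega')\chi'_{\omega'}$, and put

$$N=\langle\alpha_j(t),\tilde v\rangle+\langle\tilde w,\beta_{j'}(s)\rangle-\langle\tilde w,\tilde v\rangle. \tag{8}$$

Averaging $N$ over uniform $(j',\omega')$ cancels the last two terms and leaves $\langle\alpha_j(t),v(s)\rangle$. Averaging instead over $(j,\omega)$ leaves $\langle w(t),\beta_{j'}(s)\rangle$. Since $\|\alpha_j\|_1$ and $\|\beta_{j'}\|_1$ are $O(k)$, Lemma 5 shows that each term of (8) is $O(k^{3/2})$.

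**The matrix.** Let $x_t$ be the law of the label

$$\Big(j,\ \omega,\ \big(\psi_l(t),\ \phi_{l,j}(t),\ \varsigma(w_l(t),\omega)\big)_{l\le m}\Big)$$

for uniform $(j,\omega)$. All blocks share the same $j$ and $\omega$. Define $y_t$ in the same way using $\varsigma'(v_l(t),\omega)$. The rows and columns of $V$ are the labels that occur, so there are at most $8kK^9\cdot64^m$ of each. Property 4 holds with $Z_0=8kK^9$.

For a row generated at time $t$ and a column generated at time $s$, set

$$V=\sum_l\Gamma_l(1-h_l)N_l+10\sum_lG_ld_l. \tag{9}$$

Every quantity here is determined by the two labels, so $V$ is well defined. Each sum has at most one nonzero term: $h_l=-1$ makes all later $\Gamma$'s vanish, and $d_l\ne0$ makes all later $G$'s vanish. Hence the entries are $O(k^{3/2})$.

**Property 2.** For a column $i'$ generated at time $s$ with index $j$, (7) gives

$$V(x_t,i')=4k\sum_l\Gamma_l(1-h_l)c_{l,j}+10\sum_lG_ld_l. \tag{10}$$

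Regard this as a sequence in $t$. The factor $\Gamma_l$ depends only on digits above those in $\phi_{l,j}$, and $G_l$ only on digits above those in $\psi_l$. The weight $1-h_l$ has mean $1$ on every phase of $\phi_{l,j}$. By Lemma 4(a) with $f=0$, the negative of each term bottoms out at $s+1$.

**Property 1.** Put

$$F_l=\Gamma_l(1-h_l)(g_{l,k}-g_{l,0}),\qquad q_l=h_l+(1-h_l)g_{l,0}.$$

If $G_l=1$, then $F_l+G_lq_l=1$. This applies to $l=1$, so telescoping gives $1-\sum_lF_l=\sum_lG_lf_l$, where $f_m=q_m$ and, for $l<m$,

$$f_l=q_l-\mathbf 1[h_l=g_{l,0}=1]\Big\{(1-h_{l+1})(g_{l+1,k}-g_{l+1,0})+\mathbf 1[g_{l+1,k}=1]\,q_{l+1}\Big\}.$$

Indeed, $G_lf_l=G_lq_l-F_{l+1}-G_{l+1}q_{l+1}$ for $l<m$. For a row $i$ generated at time $t$ with index $j$, (7) now gives

$$1+V(i,y_s)=k\sum_l\Gamma_l(1-h_l)\big(g_{l,j}-g_{l,j-1}+4c_{l,j}\big)+\sum_lG_l(f_l+10d_l). \tag{11}$$

Each term of the first sum bottoms out at $t$, by Lemma 4(a) with $\lambda=4$.

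For the second sum, regard $f_l$ as a function of $s$. It has period $2^{p_l+3}$. Over one period the $g$'s and $h$'s in its definition are independent uniform signs, so it has mean zero. Its values lie in $\{-3,0,1,5\}$. If $l<m$ and $\psi_l(s)=\psi_l(t)$, then $q_l$ and the expression in braces both equal $1$, so $f_l=0$. If $l=m$, the phases have length $1$ and $f_m=1$ at $s=t$. Lemma 4 with $\lambda=10$ therefore applies to every term.

**Property 3.** Averaging (10) over $j$ gives

$$V(x_t,y_s)=4\sum_{l,j}\Gamma_l(1-h_l)c_{l,j}+10\sum_lG_ld_l,$$

which is antisymmetric in $(t,s)$. Let $P=2^{p_l+1+j}$. The sum of $\Gamma_l(1-h_l)c_{l,j}$ over $s<t$ vanishes if $P>t$, and has absolute value at most $P$ otherwise. These values of $P$ are distinct powers of $2$, so the first part contributes at most $8t$. The second contributes at most $10t$. □

The next proposition replaces the mixed strategies by pure actions and removes all ties. For now, we allow nonzero initial scores.

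**Proposition 7** (Pure run)**.** *There are a skew-symmetric $A$ of polynomial size with entries $O(k^{3/2})$, numbers $b_\xi\ge0$, actions $\xi_0,\dots,\xi_{T'}$ with $T'\ge2T$, and a polynomial integer $R_0\ge2$, such that the following hold when each action $\xi$ starts with score $-b_\xi$.*

1. *At each time $\sigma\le T'$ the top score is $\sigma$, and $\xi_\sigma$ attains it.*
2. *There are arbitrarily small perturbations of $b$ and $A$, preserving skew-symmetry, after which each $\xi_\sigma$ is the unique top scorer.*
3. *$b_{\xi_\sigma}=O(k^{3/2}\sigma)$, and $\sum_{\sigma<r}b_{\xi_\sigma}\le18r^2+R_0r$ for $r\le T'$.*

*Proof.* **A circuit.** Consider all statements "entry $a$ of the list for $x_t$ is $i$", and the same statements for $y_t$. There are polynomially many. By Proposition 6(4), a Boolean circuit of polynomial size decides them from the digits of $t$. Boolean gates are threshold gates. Each digit of $t$ is also a threshold function of the number $t$ and the higher digits.

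After padding with constants, we therefore have a polynomial multiple $Z$ of $Z_0$ and gates

$$\gamma_a(t)=\mathbf 1\big[\Psi_a(t,\gamma_0(t),\dots,\gamma_{a-1}(t))>0\big],\qquad0\le a<Z,$$

among which all these statements appear. Here each $\Psi_a$ is affine and takes values in $\frac12+\mathbb Z$ at these arguments, and $\Psi_0\equiv\frac12$.

**The schedule.** For $0\le t<T$, round $t$ consists of the times $4Zt+z$ with $0\le z<4Z$. We call $z$ the *slot*. Every action belongs to one slot.

| Slots | Actions | Action played in round $t$ |
|---|---|---|
| $0\le z<Z$ | work actions $(0,z),(1,z)$ | $(\gamma_z(t),z)$ |
| $Z\le z<2Z$ | row actions $(i,z)$ | entry $z\bmod Z_0$ of the list for $x_t$ |
| $2Z\le z<3Z$ | column actions $(i',z)$ | entry $z\bmod Z_0$ of the list for $y_t$ |
| $3Z\le z<4Z$ | work actions $(0,z),(1,z)$ | $(\gamma_{4Z-1-z}(t),z)$ |

Let $T'=4Z(T-1)$. Define a skew-symmetric $A^0$ as follows. A row action receives $-16V(i,i')-8$ against a column action. A work action receives $2$ against any row or column action. Two actions of the same kind receive $0$. With $D=1+\max|A^0|$, set

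$$A(\xi,\zeta)=A^0(\xi,\zeta)+4D\operatorname{cyc}_{4Z}(\operatorname{slot}\xi-\operatorname{slot}\zeta).$$

**Property 1.** The score of $\xi$ is $\sigma-B_\xi(\sigma)$, where

$$B_\xi(\sigma)=b_\xi+\sum_{s<\sigma}\big(1-A(\xi,\xi_s)\big).$$

Call the times in the slot of $\xi$ its *turns*. Between its turns in rounds $t$ and $t+1$, the cyclic term sums to zero. The change in $B_\xi$ is therefore

$$
\begin{array}{ll}
4Z+16Z\,V(i,y_t)+8Z+4Z=16Z\,(1+V(i,y_t))&\text{for a row action},\\
4Z-16Z\,V(x_{t+1},i')-8Z+4Z=-16Z\,V(x_{t+1},i')&\text{for a column action},\\
4Z-4Z=0&\text{for a work action}.
\end{array}
$$

Choose $b_\xi$ so that the minimum of $B_\xi$ over its turns is zero. By Proposition 6(1, 2), $B_\xi$ vanishes whenever $\xi$ is played.

We claim that $B_\xi>0$ at every time $\sigma\le T'$ that is not a turn of $\xi$. Starting from a turn, the increments of $B_\xi$ are $1$, then $2Z-1$ positive numbers, then one number of either sign, then $2Z-1$ negative numbers. This proves the claim between turns.

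For a work action, periodicity covers the times before its first turn as well. For any other action, such a time lies $d$ steps before the first turn, where $1\le d<3Z$. At that time

$$B_\xi\ge4D\min(d,4Z-1-d)-Dd\ge Dd/3>0.$$

This proves the claim, and with it Property 1 and $b_\xi=B_\xi(0)\ge0$. It also shows that *ties occur only among actions of the current slot*.

**Property 2.** Let $\nu(\zeta)$ count the previous plays of $\zeta$ along the schedule. During round $t$ we have $\nu(1,4Z-1)=t$. In every slot $z$ with $a<z\le4Z-1-a$ we also have

$$\nu(1,a)-\nu(1,4Z-1-a)=\gamma_a(t). \tag{12}$$

Give the actions in slots $a$ and $4Z-1-a$ the level $a$, for $a<Z$. Give row and column actions the level $Z$. We attach to each action an affine function

$$\Pi_\xi(\nu)=\pi_\xi+\sum_\zeta Y(\xi,\zeta)\nu(\zeta).$$

For a work action $(0,z)$ it is zero. For $(1,a)$ and $(1,4Z-1-a)$ it is $\Psi_a$, with $t$ and the earlier gates expressed through the counts as above. For a row or column action, it is the left side of (12) for the gate stating that this action is scheduled.

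By construction, $Y(\xi,\zeta)\ne0$ only if $\zeta$ has lower level than $\xi$. At every time, the scheduled action is the unique maximizer of $\Pi_\xi$ within its slot.

For $\eta>0$, add $\eta^{1+\operatorname{lev}\xi}\pi_\xi$ to the initial score of $\xi$, and add

$$\eta^{1+\operatorname{lev}\xi}\,Y(\xi,\zeta)-\eta^{1+\operatorname{lev}\zeta}\,Y(\zeta,\xi)$$

to $A(\xi,\zeta)$. The second term is nonzero only when $\zeta$ has higher level than $\xi$. Thus, as $\eta\to0$, the score of $\xi$ changes by $\eta^{1+\operatorname{lev}\xi}(\Pi_\xi(\nu)+o(1))$. Tied actions have the same level, and there are finitely many comparisons. For small $\eta$, every tie is therefore resolved as scheduled and every strict comparison is preserved.

**Property 3.** Since $B_{\xi_\sigma}(\sigma)=0$, we have

$$b_{\xi_\sigma}\le\sum_{s<\sigma}A(\xi_\sigma,\xi_s)\le5D\sigma.$$

Sum the middle expression over $\sigma<r$. For two complete rounds $t'<t$, the parts of $A$ that depend only on slots cancel by skew-symmetry. What remains is $-32Z^2V(x_t,y_{t'})$. By Proposition 6(3), these pairs of rounds contribute at most

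$$32Z^2\cdot18\cdot\tfrac12\Big(\frac r{4Z}\Big)^2=18r^2.$$

At most $8Zr$ pairs $(s,\sigma)$ remain, and each contributes at most $5D$. Take $R_0=40DZ$. □

It remains to produce the initial scores without ever letting the gap become small. A *course of length $R\ge1$* is a skew-symmetric $A$ together with actions $a_0,\dots,a_R$ such that:

- with zero initial scores, $a_\sigma$ is the unique top scorer at each time $1\le\sigma\le R$;
- $a_R$ does not occur earlier in the sequence, and $A(a_R,\cdot)\ge0$.

**Lemma 8.** *Two courses, with lengths $R,R'$ and energies $E,E'$, can be joined into a course of length $R+R'$. Its energy is $E_\sigma$ at times $\sigma<R$, and at least $E_R+E'_\sigma$ at time $R+\sigma$. Its number of actions is at most the sum of theirs, and the bound on the entries increases by an arbitrarily small amount.*

*Proof.* Replace $a_R$ by all the actions of the second course, giving each of them the payoffs of $a_R$ against the remaining old actions. At times $1,\dots,R-1$ the new actions are strictly behind the leader. At time $R$ they are tied with each other and strictly ahead of all old actions.

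From then on their scores are $E_R$ plus their scores in the second course, so the best of them is at least $E_R$. The scores of the old actions cannot increase, since $A(a_R,\cdot)\ge0$. The only tie for the lead is thus the one at time $R$. Break it by slightly increasing the payoff of the second course's first action against $a_0$, and decreasing the transposed entry equally. □

*Proof of Theorem 1.* For an integer $R$ with $R_0\le R\le T'$, we first build a course of length $20R+1$ whose final energy exceeds $R$.

Keep the actions that occur among $\xi_0,\dots,\xi_{R-1}$ in Proposition 7, and add three actions $o',o,f$. Put $W=19R$ and $\kappa=1+1/W$. For each retained action $\xi$, set

$$A(o,o')=1,\qquad A(\xi,o)=\frac{\kappa-b_\xi}{W},\qquad A(f,\xi)=1+\frac{\kappa}{R-1/2}.$$

Extend by skew-symmetry, and set the other new entries to zero. By Proposition 7(3), all entries are $O(k^{3/2})$. Consider the sequence

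$$o',\ \underbrace{o,\dots,o}_{W},\ \xi_0,\dots,\xi_{R-1},\ f.$$

After $o'$ and fewer than $W$ plays of $o$, the score of $o$ is $1$. Every other score is at most $\kappa(1-1/W)<1$.

After $W$ plays of $o$, each $\xi$ has score $\kappa-b_\xi$. After $\sigma\le R$ further steps, the retained actions therefore have scores at most $\kappa+\sigma$, with equality for $\xi_\sigma$ when $\sigma<R$. The score of $o'$ is negative. By Proposition 7(3), the score of $o$ is at most

$$1+\frac{18\sigma^2+R_0\sigma}{W}\le1+\sigma<\kappa+\sigma.$$

The score of $f$ is $\sigma+\kappa\sigma/(R-1/2)$. This is below $\kappa+\sigma$ for $\sigma<R$ and above it for $\sigma=R$. The only ties for the lead are thus between retained actions, and Proposition 7(2) removes them. This gives the required course.

We also use an opening course on distinct actions $a_0,\dots,a_{R_0}$. Here $A(a_i,a_j)=2$ if $i=j+1$, and $A(a_i,a_j)=1$ if $i>j+1$. At time $\sigma\ge1$ the score of $a_\sigma$ is $\sigma+1$, and all other scores are at most $\sigma$.

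Using Lemma 8, join the opening course to the courses with $R=R_0,2R_0,4R_0,\dots$, for as long as $R\le T'$. The total length is at least $T'/2\ge T$. During the course with parameter $R$, the elapsed time is at most $R_0+42R\le43R$, and the earlier courses have already supplied energy at least $R$. Hence

$$E_t\ge t/43\qquad\text{for all }1\le t\le2^{m(k+2)}.$$

There are $O(\log T')$ courses. So, for an absolute constant $C_1\ge1$, the resulting matrix $A$ has at most $(k2^m)^{C_1}$ actions and entries bounded by $C_1k^{3/2}$. Choose

$$k=\big\lfloor(43C_1\varepsilon)^{-2/3}\big\rfloor,\qquad m=\Big\lfloor\frac{\log_2n}{4C_1}\Big\rfloor.$$

If $c$ is small enough, then $n^{-c}\le\varepsilon\le c$ implies $k,m\ge1$ and $k^{C_1}\le n^{1/4}$. There are then at most $\sqrt n$ actions, and $2^{m(k+2)}\ge n^{c\varepsilon^{-2/3}}$.

Add copies of $a_0$ until there are $n$ actions. No copy is a best response after the first step, and all copies produce the same scores. Finally set $M=-A/(C_1k^{3/2})$. If each player starts at a copy of $a_0$, then (6) gives $\operatorname{gap}_t\ge2/(43C_1k^{3/2})\ge2\varepsilon$ throughout the run. □

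The upper bound needs one more supporting proposition. Let $A$ be skew-symmetric, with $N$ actions and entries in $[-1,1]$. Let $x_0,x_1,\dots$ be distributions, each supported on the current top scorers. Since $x_t^\top Ax_t=0$, the increments $e_t=E_{t+1}-E_t$ lie in $[0,1]$. Write

$$\bar e_j(\tau)=2^{-j}(E_\tau-E_{\tau-2^j}).$$

**Proposition 9** (Energy across scales)**.** *For all integers $a\ge0$ and $h\ge1$,*

$$\sum_{j=0}^{h-1}\ \sum_{\tau=a+2^{j+1}}^{a+2^h}\bar e_j(\tau)^{2/3}\le C\,2^h\log(2N). \tag{13}$$

*Proof.* Sums over $(j,\tau)$ have the range in (13). Let $\mu_j(\tau)$ be the average of $x_t\otimes\operatorname{Bernoulli}(e_t)$ over $\tau-2^j\le t<\tau$. This is a distribution on $2N$ points. Put

$$\delta_j(\tau)=\big\|\sqrt{\mu_j(\tau)}-\sqrt{\mu_{j+1}(\tau)}\big\|_2.$$

The distribution $\mu_{j+1}(\tau)$ is the midpoint of $\mu_j(\tau)$ and $\mu_j(\tau-2^j)$. Writing $H$ for entropy, we get

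$$\delta_j(\tau)^2\le\mathrm{KL}\big(\mu_j(\tau)\,\|\,\mu_{j+1}(\tau)\big)\le2H(\mu_{j+1}(\tau))-H(\mu_j(\tau))-H(\mu_j(\tau-2^j)).$$

The sum telescopes in $j$, apart from $2^{j+1}$ boundary terms at scale $j$. Hence

$$\sum_{j,\tau}\delta_j(\tau)^2\le4\cdot2^h\log(2N). \tag{14}$$

Let $B_i(t)\ge0$ be $E_t$ minus the score of action $i$. Let $2^jf_j(\tau)$ be the largest value of $B_i(\tau)$ among actions used in $[\tau-2^j,\tau)$. For such an action, $B_i$ vanishes somewhere in the right half of $[\tau-2^{j+1},\tau]$. At that point, the chord of $B_i$ over this interval is at least $B_i(\tau)/2$. So $B_i(\tau)$ is at most twice the largest distance from $B_i$ to its chord.

Subdivide the interval dyadically. The distance to the chord is at most the sum, over scales, of the largest midpoint displacement at that scale. The increment $e_t-(Ax_t)_i$ of $B_i$ is the mean of a fixed function bounded by $2$ under $x_t\otimes\operatorname{Bernoulli}(e_t)$. On $[\tau'-2^{l+1},\tau']$ the midpoint displacement is therefore at most

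$$2^{l+1}\|\mu_l(\tau')-\mu_{l+1}(\tau')\|_1\le2^{l+2}\delta_l(\tau').$$

It follows that

$$f_j(\tau)\le8\sum_{l\le j}2^{-(j-l)}\max_{0\le q<2^{j-l}}\delta_l(\tau-q2^{l+1}).$$

By Cauchy–Schwarz, $f_j(\tau)^2\le C\sum_{l\le j}2^{-3(j-l)/2}\sum_q\delta_l(\tau-q2^{l+1})^2$. There are $2^{j-l}$ values of $q$, so (14) gives

$$\sum_{j,\tau}f_j(\tau)^2\le C\,2^h\log(2N). \tag{15}$$

Now let $\Phi_j(\tau)$ be the mean of $B_i(\tau)$ under the action marginal of $\mu_j(\tau)$. By skew-symmetry, the mean of $B_i(\tau)-B_i(\tau-2^j)$ under that marginal is exactly $2^j\bar e_j(\tau)$. Thus $2^j\bar e_j\le\Phi_j$, and $\Phi_0\le1$. The triangle inequality for the vectors $\sqrt{B}\sqrt{\mu_l}$ gives

$$\sqrt{\Phi_l}\le\sqrt{\Phi_{l-1}}+\sqrt{2^lf_l}\;\delta_{l-1}.$$

Consequently,

$$\sqrt{\bar e_j}\le2^{-j/2}+\sum_{l=1}^j2^{-(j-l)/2}\sqrt{f_l}\;\delta_{l-1}.$$

Raise this to the power $4/3$. Jensen's inequality and $f^{2/3}\delta^{4/3}\le f^2+\delta^2$ yield

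$$\bar e_j^{\,2/3}\le C\Big(2^{-j/2}+\sum_{l=1}^j2^{-(j-l)/2}\big(f_l^2+\delta_{l-1}^2\big)\Big).$$

Summing over $(j,\tau)$ and applying (14) and (15) proves (13). □

*Proof of Theorem 2.* Use the $N=n^2$ pairs of actions, with

$$A\big((i,j),(i',j')\big)=\tfrac12(M_{i'j}-M_{ij'}),\qquad x_t=u_{t+1}\otimes\theta_{t+1}.$$

Then $x_t$ is supported on top scorers, and $E_t=t\operatorname{gap}_t/2$. Continue the run up to the power of two $T_+\in[T,2T)$.

Among the windows $[\tau-2^h,\tau]\subseteq[0,T_+]$, choose one that maximizes $h^{3/2}\bar e_h(\tau)$. Call the maximum $\Lambda$, and let $\rho=\bar e_h(\tau)$ for this window. We claim that $\Lambda\le C(\log n)^{3/2}$. This is clear if $h\le20$ or $\rho=0$.

Otherwise there are at least $h/4$ integers $j$ with $h/2\le j\le h-5$. For each of them, maximality gives $\bar e_j\le3\rho$ on every window in $[0,T_+]$. Take the range of summation in (13) for the chosen window. The sum $\sum_\tau\bar e_j(\tau)$ counts every increment in that window with full weight, except possibly those in its first $2^{j+1}$ and last $2^j$ steps. Hence

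$$\sum_\tau\bar e_j(\tau)\ge2^h\rho-9\cdot2^j\rho\ge2^{h-1}\rho,\qquad\text{so}\qquad\sum_\tau\bar e_j(\tau)^{2/3}\ge\frac{2^{h-1}\rho}{(3\rho)^{1/3}}.$$

Summing over these $j$ and using (13) gives $h\rho^{2/3}\le C\log(2N)$, which proves the claim. Finally,

$$E_T\le E_{T_+}\le\frac{T_+\Lambda}{(\log_2T_+)^{3/2}},$$

and (4) follows. □

*Proof of Corollary 3.* The lower bound is Theorem 1, whose runs never invoke the tie-breaking rule. For the upper bound, Theorem 2 gives $\operatorname{gap}_T\le\varepsilon$ as soon as $\log T\ge(C/\varepsilon)^{2/3}\log n$. □
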